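# Value Flow Is Not Enough: Q-based Imitation with Logged Successors Compounds Errors under Every Uniform Convex Reward Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Q-DM adds Bellman constraints to IQ-Learn, and its freedom from compounding errors is attributed to these constraints. The two methods differ in a second respect. IQ-Learn evaluates the next state logged in each demonstration, whereas the analyzed form of Dual Q-DM averages over all possible next states. We ask whether restricting the implicit reward is enough when the logged states are kept, as they are in practice. It is not, even for a learner that knows the dynamics and optimizes exactly.

With $S$ states per step, horizon $H$ and $N$ demonstrations, Bellman constraints of any width leave an imitation gap of $\Omega(\min\{H,SH^2/N\})$, the worst-case rate of behavioral cloning. This holds with two actions and an optimal expert. Allowing polynomially many actions, we prove the same tight bound for every convex penalty applied uniformly to the implicit rewards. Thus maximum-likelihood inverse reinforcement learning and adversarial imitation, which coincide at the population level, differ by a factor of $H$ in the number of demonstrations needed for constant relative accuracy.

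## 1 Introduction

Imitation learning (IL) seeks a good policy from an expert's trajectories. Behavioral cloning (BC) fits the demonstrated actions, and its mistakes compound over the horizon (Ross & Bagnell, 2010). Adversarial imitation learning (AIL) uses the dynamics to match state-action distributions, which gives an error linear in the horizon (Ho & Ermon, 2016; Xu et al., 2020).

Q-based methods aim for this benefit without adversarial training. Xu et al. (2026) showed that the best known of them, IQ-Learn (Garg et al., 2021), reduces to BC. They proposed Dual Q-DM, which bounds the implicit reward through Bellman constraints, and proved it equivalent to AIL. They explain the improvement by *value flow*: the constraints carry values from demonstrated states to the others.

The passage from IQ-Learn to Dual Q-DM also replaces the value of each logged successor by its conditional expectation. This looks harmless, since one is an unbiased estimate of the other, and the practical objective of Dual Q-DM returns to logged successors. But with logged successors the objective is the BC log-likelihood, whatever constraints accompany it.

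> **Question.** If the objective keeps the logged successors, can Bellman constraints, or another convex penalty on the implicit reward, remove compounding errors?

Lower bounds for offline IL do not settle this, because they hide the dynamics. Our learner knows the dynamics and plans with them over the whole horizon.

### 1.1 Our Contribution

Write $R=\min\{H,SH^2/N\}$ for the worst-case rate of BC.

We first show that exact Bellman constraints leave a gap of $\Omega(R)$ at every temperature and for every maximizer (Theorem 1). Value does flow in our example, but it fails to steer the learner away from a catastrophic state.

Our main result shows that changing the penalty does not help. For every convex penalty, tuned freely to the problem size, the worst-case gap is $\Omega(R)$, with no logarithmic loss (Theorem 2). The proof shows how transition noise acts as a systematic source of spurious probability mass.

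These results are consistent with the equivalence theorem of Xu et al. They show that both changes to IQ-Learn are needed for it.

| Successor in the objective | Without Bellman constraints | With Bellman constraints |
|---|---|---|
| Logged | $\Omega(R)$ (Xu et al., 2026) | $\Omega(R)$ (**Theorem 1**) |
| Expected | $\Omega(R)$ (Remark 3) | $O(H\sqrt{S/N})$ (Dual Q-DM) |

*Table 1: Worst-case expected imitation gaps, at the best temperature.*

## 2 Preliminaries

**Markov Decision Process.** The states form layers $1,\dots,H$, each of size at most $S$, with a single initial state $s_1$. Each state has between $1$ and $A$ actions. The learner knows the transition kernel $P$ but not the true reward $r^\star\in[0,1]$. We write $d^\pi$ for the state-action visitation probabilities of $\pi$.

**Imitation Learning.** A deterministic expert $\pi^{\rm E}$ generates $N$ independent trajectories, with visit counts $n(s,a)$ and $n(s)$. The imitation gap of $\pi$ is $\langle d^{\pi^{\rm E}}-d^\pi,r^\star\rangle$. The worst-case expected gap of BC is $\Theta(R)$ (Rajaraman et al., 2020).

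**Implicit Rewards.** A Q-function determines
$$V(s)=\log\sum_a e^{Q(s,a)},\qquad \pi(a|s)=e^{Q(s,a)-V(s)},\qquad r=Q-PV,$$
with $V=0$ beyond the horizon. The map $Q\mapsto r$ is a bijection, so we use $r$ as the variable. After dividing by a temperature $\alpha$, the Bellman constraints read $0\le r\le B$ with *width* $B=1/\alpha$.

We write $\sigma(x)=1/(1+e^{-x})$ and $x^+=\max\{x,0\}$. All implied constants are absolute.

## 3 Revisiting Dual Q-DM

### 3.1 Logged and Expected Successors

Dual Q-DM and IQ-Learn maximize, respectively,
$$\ell^{\rm exp}(r)=\sum_{i,h}\big[Q(s^i_h,a^i_h)-(PV)(s^i_h,a^i_h)\big]-NV(s_1),$$
$$\ell(r)=\sum_{i,h}\big[Q(s^i_h,a^i_h)-V(s^i_{h+1})\big]-NV(s_1)=\sum_{s,a}n(s,a)\log\pi(a|s).$$
Let $\xi(s')=n(s')-\sum_{s,a}n(s,a)P(s'|s,a)$ be the transition noise at $s'\ne s_1$. Then
$$\ell(r)=\ell^{\rm exp}(r)-\sum_{s\ne s_1}\xi(s)V(s),\qquad \ell^{\rm exp}(r)=\langle n,r\rangle-NV(s_1).\tag{1}$$

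A *penalty* is a proper closed convex function $\psi:\mathbb R\to(-\infty,\infty]$ with $\psi(t)\to\infty$ as $|t|\to\infty$. We study
$$\max_r\ \ell(r)-\sum_{s,a}\psi(r(s,a)).\tag{2}$$
This is also penalized maximum-likelihood inverse reinforcement learning (IRL). Bellman constraints correspond to the indicator of $[0,B]$. Other examples are squared hinges, ridge and lasso penalties, and their asymmetric versions, at any strength and temperature.

Maximizers exist, since $\ell\le0$ is continuous. We let $\mathrm{Gap}_\psi$ denote the expected gap of the *best* maximizer for each dataset. Lower bounds on it hold under any tie-breaking rule.

**Lemma 1.** Define the signed flow $m$ by $m(s_1)=N$ and
$$m(s')=\xi(s')+\sum_{s,a}m(s)\pi(a|s)P(s'|s,a).$$
At a maximizer of (2),
$$g(s,a):=n(s,a)-m(s)\pi(a|s)\in\partial\psi(r(s,a)).$$

*Proof.* By backward induction, $\partial V(s')/\partial r(s,a)$ is the probability that $\pi$ visits $(s,a)$ from $s'$. Differentiating (1) therefore gives $\nabla\ell=g$. ∎

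For $\ell^{\rm exp}$ the same calculation has $\xi=0$ and gives $g=n-Nd^\pi$, the residual of distribution matching. With logged successors, the learner matches the demonstrations to a flow that includes the sources $\xi$.

For comparison we record two upper bounds, proved by standard arguments in Appendix A.1.

**Proposition 1.** Under Bellman constraints of width $B$, for any choice of maximizers:

1. Maximizing $\ell^{\rm exp}$ has expected gap at most $H\sqrt{S/N}+(H\log A)/B$.
2. Maximizing $\ell$ has expected gap at most $2R$ when $B$ is large enough.

### 3.2 Bellman Constraints Do Not Remove Compounding Errors

**Theorem 1.** There are constants $c,C>0$ such that the following holds. Let $S\ge5$, $H\ge C$, $N\ge1$ and $B>0$, and let $\psi$ be the indicator of $[0,B]$. There is an instance with two actions at every state and an optimal expert for which
$$\mathrm{Gap}_\psi\ge c\min\{H,SH^2/N\}.$$

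The proof is in Appendix A.2.

**Remark 1.** In this instance the expert repeatedly accepts a risk of order $1/H$ of falling off a cliff, in exchange for an immediate reward. The likelihood of these choices increases with the value of the cliff. Rarely visited states at the cliff's edge supply opposing evidence, but too little of it. At most steps the learner values the cliff at least as highly as safety.

**Remark 2.** The bound persists for a penalty $\sum w(s,a)\,\mathrm{dist}(r(s,a),[0,B])^2$ once all weights are large enough, even if they depend on the data. Indeed, as the weights grow, every limit of maximizers is a constrained maximizer, and there are finitely many datasets.

**Remark 3.** Expected successors alone do not suffice either. Over a box $Q\in[0,C]$, the objective $\ell^{\rm exp}$ is strictly decreasing in $Q(s,\cdot)$ at any unvisited possible successor $s$ of a demonstrated pair. The policy there is uniform, and the last paragraph of Appendix A.2 again gives $\Omega(R)$.

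## 4 Compounding Errors under Every Convex Penalty

### 4.1 A Tight Lower Bound

A hard constraint lets a single visit move a reward across its whole range. One might hope that a stronger penalty prevents this overfitting and leaves rare states to value flow.

**Theorem 2.** There are constants $c,C>0$ such that the following holds for all $S,H,N\ge C$ and $A\ge H^C$. For every penalty $\psi$, which may depend on $(S,A,H,N)$, there is an instance with a deterministic expert for which
$$\mathrm{Gap}_\psi\ge c\min\{H,SH^2/N\}.$$

The proof is in Appendix B. Combining it with Proposition 1 gives the following.

**Corollary 1.** In this range of parameters, $\inf_\psi\sup_{\text{instances}}\mathrm{Gap}_\psi=\Theta(R)$. For a small constant $\epsilon$, Dual Q-DM reaches gap $\epsilon H$ with $O(S)$ demonstrations, whereas (2) needs $\Omega(SH)$ however $\psi$ is tuned.

**Remark 4.** Theorem 2 uses the same $\psi$ at every state-action pair, and its instances have action sets of different sizes. It does not cover general replay-buffer weights or training with target networks.

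### 4.2 The Spurious Flow Mechanism

The proof asks how many visits it takes to move an implicit reward appreciably.

**Case I: A bounded number.** Rare visited states are then fitted better than unvisited ones. Errors that balance on the demonstrations do not balance at test time.

**Case II: More than about $\min\{H,N/S\}$.** The learner then fails to reproduce even the demonstrated actions.

**Case III: An intermediate number $\nu$.** Split about $2\nu$ demonstrations at random between two identical states. One receives about $\sqrt\nu$ extra visits, so its expert action gains about $1/\sqrt\nu$ in probability. The sources $\pm\sqrt\nu$ therefore fail to cancel, and leave about one unit of spurious flow, *whatever the value of $\nu$*.

The same demonstrations can be split again at every other step. With $\Theta(S)$ parallel copies, this produces $\Omega(SH)$ units of flow. We direct all of them in favor of the cliff, where they outweigh the real evidence against it.

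> **Takeaway.** A stronger penalty makes each reward less sensitive to noise, but it moves the sensitivity to larger counts, where the noise is larger. The two effects cancel. Expected successors remove the noise term from the objective altogether.

## 5 Related Work

**Statistical Limits of Imitation.** Rajaraman et al. (2020) proved the $\Omega(R)$ bound for learners without access to the dynamics. We borrow their device of states with probability about $1/N$ next to a cliff. With known dynamics they obtain $O(SH^{3/2}/N)$; see also Rajaraman et al. (2021). Our bounds therefore reflect the objective and are not information-theoretic. Swamy et al. (2021) prove quadratic bounds for moment matching on expert states in terms of an assumed training error. We analyze exact optimizers on a finite sample.

**Q-based Imitation Learning.** Li et al. (2022) related offline ValueDICE to BC, and Xu et al. (2026) did so for IQ-Learn by the telescoping identity used above. The lower bound of Xu et al. relies on the Q-values of different states being uncoupled. Ours hold when constraints or penalties couple them over the whole horizon. Convex reward penalties originate with Ho & Ermon (2016), and Garg et al. (2021) and Al-Hafez et al. (2023) apply them to implicit rewards.

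**Likelihood and Distribution Matching.** The correspondence between the two goes back to maximum causal entropy IRL (Ziebart, 2010) and underlies the algorithm of Zeng et al. (2022). The closest work is Schlaginhaufen & Kamgarpour (2026). They prove equivalence at the population level and for deterministic dynamics, derive the correction term in (1), and show that it destroys convexity. To our knowledge, it had not been shown that this term restores the full compounding error of BC, or that it does so for every penalty.

## 6 Conclusion

With logged successors, no uniform convex penalty on the implicit reward improves the worst-case rate of BC, even with exact knowledge of the dynamics. The guarantee of Dual Q-DM rests on Bellman constraints and expected successors together. It remains open whether Theorem 2 holds with two actions, and whether on-policy penalty weights can replace the expectation.

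## A Omitted Results in Section 3

### A.1 Proof of Proposition 1

For the first claim, let $\hat d=n/N$. First-order optimality gives $\langle\hat d-d^\pi,Br^\star-r\rangle\le0$. Since $\pi$ maximizes $\langle d^\pi,r\rangle$ plus entropy, $\langle d^{\pi^{\rm E}}-d^\pi,r\rangle\le H\log A$. Adding these,
$$B\langle d^{\pi^{\rm E}}-d^\pi,r^\star\rangle\le\langle d^{\pi^{\rm E}}-\hat d,Br^\star-r\rangle+H\log A\le B\|d^{\pi^{\rm E}}-\hat d\|_1+H\log A.$$
The expert uses at most $S$ pairs per layer, so the expected norm is at most $H\sqrt{S/N}$.

For the second claim, give reward $0$ to undemonstrated actions at visited states and $B$ to all other pairs. Every value in layer $h$ then lies between $B(H-h+1)$ and $(B+\log A)(H-h+1)$. Each demonstrated action leads its alternatives by at least $B-H\log A$, so $\max\ell\to0$ as $B\to\infty$, uniformly over instances and datasets.

The learner's error probabilities at visited states sum to at most $-\ell$. A fresh expert trajectory meets an unvisited state with probability at most $SH/N$, since $x(1-x)^N\le1/N$. Coupling learner and expert bounds the expected gap by $H(SH/N-\mathbb E\max\ell)$. It is also at most $H$. ∎

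### A.2 Proof of Theorem 1

An *absorbing chain* has one state per layer, with all actions leading to the next. We use a safe chain $G$ and a cliff chain $X$, and write
$$u_h=V(X_h)-V(G_h).$$
A *trap* is a state whose expert action leads to $G$ and whose other action leads to $X$.

By Lemma 3 in Appendix C, it suffices to treat maximizers that give equal rewards to the two actions of each unvisited trap. Reserving one layer and one state per layer for that lemma changes only constants.

**Construction.** Let $k=S-3$, $T=\lfloor H/3\rfloor$, $\eta=1/(4H)$ and $\rho=10^{-3}/\max\{N,kT\}$. Each layer has a hub $o_h$, with $o_1=s_1$. Layers $2,\dots,T+1$ have $k$ traps each.

For $h\le T$, both hub actions enter each trap with probability $\rho$. With probability $\eta$, the expert action enters $X$ and the other action enters $G$. All remaining probability goes to the next hub.

The true reward is $1$ for expert actions outside $X$, and $0$ otherwise. A deviation at a hub loses $1$ and gains at most $\eta H$, so the expert is optimal.

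**Optimality condition.** Let $\theta(s)$ be the expert action's implicit reward minus the other action's. A hub with $h\le T$ contributes $n(o_h)\log\sigma(\theta(o_h)+\eta u_{h+1})$ to $\ell$. A trap $s$ in layer $h$ contributes $n(s)\log\sigma(\theta(s)-u_{h+1})$. No other term involves the rewards of these states, so $\theta=B$ at the visited ones.

Let $\mathcal H=\{h\le T:u_{h+1}<0\}$, and let $n_{\rm trap}$ be the total number of trap visits. Raising all negative $u_h$ at unit rate changes these contributions at rate at least
$$\sigma(-B)\Big(\eta\sum_{h\in\mathcal H}n(o_h)-n_{\rm trap}\Big).$$
By Lemma 4 in Appendix C, this is at most $0$.

**Counting errors.** A trajectory leaves the hubs with probability at most $1/8$, and $\mathbb En_{\rm trap}\le10^{-3}\min\{N,kT\}$. By Markov's inequality, with probability at least $1/2$ all hub counts are at least $N/2$ and $n_{\rm trap}\le0.004\min\{N,kT\}$. Then $|\mathcal H|\le0.032H\le T/8$. Hence at least $kT/2$ traps are unvisited and have $u_{h+1}\ge0$.

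Every policy reaches each such trap with probability at least $7\rho/8$. The learner errs there with probability at least $1/2$ and loses at least $H/2$. Since the expert is optimal, no other decision offsets these losses. The expected gap is $\Omega(H\rho kT)=\Omega(R)$. ∎

## B Omitted Results in Section 4

### B.1 Setup for the Proof of Theorem 2

Adding a constant to every implicit reward leaves $\pi$ unchanged. We may therefore assume $\min\psi=\psi(0)=0$. We repeatedly use that subgradients are monotone.

Let $\chi(\theta)=\min\{\psi(a)+\psi(b):a-b=\theta\}$, a closed convex function minimized at $0$. For $n\ge1$, let $\theta$ be the unique maximizer of $n\log\sigma(\theta-u)-\chi(\theta)$, and set $q(n,u)=\sigma(u-\theta)$. This is the fitted error probability at a trap with $n$ visits. Set $q(0,u)=\sigma(u)$ and $q(n)=q(n,0)$.

The optimality condition is $nq\in\partial\chi(\theta)$. It implies that $\theta\ge0$, that $\theta$ is nondecreasing in $n$, and that
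$$q\text{ is nonincreasing in }n\text{ and nondecreasing in }u,\qquad nq\text{ is nondecreasing in }n.\tag{3}$$
Indeed, a violation would give a larger $\theta$ a smaller subgradient.

Fix a large integer constant $\nu_0$, as required in Appendix B.4, and let $n_0=10\nu_0$. **Case I** is $q(n_0)\le1/4$.

Otherwise $\chi$ has a subgradient above $n_0/4$ at a point below $\log3$. Thus $\psi(\pm2)\ge\chi(2)>2\nu_0$, and for $g\in\partial\psi(t)$,
$$g\le\nu_0\Rightarrow t<2,\qquad g\ge-\nu_0\Rightarrow t>-2.\tag{4}$$
For $y\ge0$, let $\phi(y)\in[0,\infty]$ be the supremum of the points at which $\psi$ has a subgradient at most $y$. For $g\in\partial\psi(t)$,
$$g\le y\Rightarrow t\le\phi(y),\qquad g>y\Rightarrow t\ge\phi(y).\tag{5}$$
Moreover, $\psi$ has slope at least $y$ to the right of $\phi(y)$.

Put $\nu_{i+1}=\nu_i+\sqrt{\nu_i}$. Call $\nu_i$ *steep* if $\phi(\nu_{i+1})\ge\phi(\nu_i)+\nu_i^{-1/2}$. If no term before $\nu_i$ is steep, then
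$$\phi(\nu_i)\le2+\sum_{j<i}\nu_j^{-1/2}\le2+2\log(\nu_i/\nu_0)\le2\log\nu_i.\tag{6}$$
For the remaining cases let $k=\lfloor S/9\rfloor$ and $\bar\nu=\min\{H,N/(8k)\}$. **Case II** is that no $\nu_i\le\bar\nu$ is steep. **Case III** is that some such term is steep.

### B.2 Case I

For $n\sim\mathrm{Poisson}(\mu)$, define the out-of-sample and in-sample error counts
$$\mathrm{out}(\mu)=\mu\,\mathbb Eq(n),\qquad \mathrm{in}(\mu)=\mathbb E[nq(n)]=\mu\,\mathbb Eq(n+1).$$
Since $q(0)-q(n_0)\ge1/4$, we have $\mathrm{out}(1)-\mathrm{in}(1)\ge\gamma:=1/(4e\,n_0!)$. For $\mu\ge2$, (3) gives
$$q(1)/e\le\mathrm{in}(1)\le\mathrm{in}(\mu)\le\mu q(1),\qquad \mathrm{in}(1)\le1/2.$$
It also gives $q(n)-q(n+1)\le q(n+1)/n$, so
$$\mathrm{out}(\mu)-\mathrm{in}(\mu)\le\tfrac2\mu\,\mathrm{in}(\mu)+\mu\,\mathbb P(n<\mu/2).$$
We can therefore fix a constant $\mu$ such that $\lambda:=\mathrm{in}(1)/\mathrm{in}(\mu)\in[1/(e\mu),1]$ satisfies $\lambda\,\mathrm{out}(\mu)\le\mathrm{in}(1)+\gamma/8$.

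In this case set $k=\lfloor\min\{S/4,N/(3\mu)\}\rfloor$ and $T=\lfloor\min\{H/2,N/(3\mu k)\}\rfloor$. For large $C$ there is an integer $k'$ with $1+\gamma/2\le k'/(\lambda k)\le1+\gamma$. Then $k'\le2k$ and
$$k\,\mathrm{out}(1)-k'\mathrm{out}(\mu)\ge\gamma k/4,\qquad k'\mathrm{in}(\mu)-k\,\mathrm{in}(1)\ge\gamma kq(1)/6.\tag{7}$$

**Construction.** The hubs and the chains $G,X$ have one action each. In each of layers $2,\dots,T+1$, the hubs feed $k$ traps, each visited with probability $1/N$. They also feed $k'$ *anchors*, each visited with probability $\mu/N$. At an anchor the expert goes to $X$ and the other action goes to $G$. The total probability used is at most $3\mu kT/N\le1$. The true reward is $1$ on $G$ from layer $T+2$ onward, and $0$ elsewhere.

Apply Lemma 3 to the traps and anchors. The gap is then
$$\frac{H-T-1}{N}\sum_{h=2}^{T+1}D_h(u_{h+1}),\qquad D_h(u)=\sum_{\rm traps}q(n(s),u)-\mu\sum_{\rm anchors}q(n(s),-u),$$
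with sums over layer $h$. Also define
$$I_h=\sum_{\rm anchors}n(s)q(n(s))-\sum_{\rm traps}n(s)q(n(s)).$$
The distributions $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ are within $Np^2$ in total variation (Le Cam, 1960). Passing to binomial counts thus changes $\mathrm{out}$ by $O(1/N)$. Through its second formula, it changes $\mathrm{in}$ by $O(q(1)/N)$. For large $C$, (7) gives
$$\mathbb ED_h(0)\ge\gamma k/5,\qquad \bar I:=\mathbb EI_h\ge\gamma kq(1)/7.$$
Nondecreasing functions of distinct multinomial coordinates are nonpositively correlated (Joag-Dev & Proschan, 1983). Applying this to each sum in $I_h$, with $nq(n)\le nq(1)$, gives $\mathbb E|I_h-\bar I|=O(\sqrt k\,q(1))$.

Let $\mathcal H$ be the set of these layers with $u_{h+1}<0$. Lemma 4 and (3) imply $\sum_{h\in\mathcal H}I_h\le0$. Hence $|\mathcal H|\bar I\le\sum_h|I_h-\bar I|$, and $\mathbb E|\mathcal H|=O(T/\sqrt k)$.

Each $D_h$ is nondecreasing and varies by at most $3\mu k$. For large $C$,
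$$\mathbb E\sum_hD_h(u_{h+1})\ge\gamma kT/5-O(\sqrt k\,T)=\Omega(kT).$$
Since $kT=\Omega(\min\{SH,N\})$, the gap is $\Omega(R)$.

### B.3 Case II

The first $\nu_i>\bar\nu$ is at most $2H$, so $\phi(\bar\nu)\le2\log(2H)$ by (6).

Each layer after the first has $k$ states with $A$ actions. Each is entered with probability $\bar\nu/(4N)$, regardless of the previous state and action. One further state, with one action, takes the remaining probability. The true reward is $1$ for expert actions and $0$ otherwise.

Here $\pi(\cdot|s)$ is the softmax of $r(s,\cdot)$, and $m(s)=n(s)$. Each of the $k$ states has $n(s)\le\bar\nu\le H$ with probability at least $3/4$. In that event, (5) bounds the expert action's implicit reward by $2\log(2H)$. All but $H$ of the other actions have $|g|\le1$, and hence reward above $-2$ by (4).

The expert action then has probability at most $4e^2H^2/(A-1-H)\le1/2$. The expected gap is $\Omega(Hk\bar\nu/N)=\Omega(R)$.

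### B.4 Case III

Let $\nu$ be the first steep term, and let $a_*=\phi(\nu)$. By (6), $0\le a_*\le2\log\nu$. Assume $H=2T+2$, adding an idle first step if needed. Set
$$\eta=1/6,\qquad L=\lceil\nu^{C_0}\rceil,\qquad L'=\lceil Le^{-a_*}\rceil,$$
where the constant $C_0\ge6$ is fixed in Step IV. A *block* is a set of actions at one state that have identical transitions.

**Construction.** The MDP has $k$ disjoint copies of the following structure. States that would lie beyond layer $H$ are omitted.

- There are absorbing chains $G,X$ with one action, and an absorbing chain $Z$ with a block of $L$ actions.
- A *corridor* has four *fuses* in layer $2t+2$ for $0\le t\le T$, and two *forks* in layer $2t+1$ for $1\le t\le T$. The expert action always leads to a uniformly random corridor state of the next layer.
- A fork in layer $2t+1$ has one other action. It leads to a state $Y_t$ with probability $\eta$, and otherwise to $Z$. From $Y_t$, a block of $L$ actions leads to a state $\tilde Y_t$. From $\tilde Y_t$, another such block leads to $X$.
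- A fuse in layer $2t+2$ has a block of $L'$ other actions. They lead to a state $J_t$ with probability $\eta$, and otherwise to $Z$. For $t=0$ they lead only to $Z$. The state $J_t$ has two blocks of $L$ actions, leading to $G$ and to $X$.
- There is one trap in layer $2t+3$ for each $1\le t\le T/2$.

The initial state has one action. It enters each first fuse with probability $\nu/(2N)$, using total probability at most $1/4$. The rest goes to a chain of one-action hubs, which feed the traps. Each trap is visited with probability $\rho=c_2/\max\{N,kT\}$, for a small constant $c_2$.

The true reward is $0$ on the chains $X$ and $1$ elsewhere. The expert never enters $X$, and no block action is ever demonstrated.

The objective separates over the copies, so we fix one. Let $M$ be the number of demonstrations entering its corridor. We work on the event
$$\nu-2\sqrt\nu\le M/2\le\nu-1.\tag{8}$$
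The variable $M$ is binomial with mean $2\nu$ and variance in $[3\nu/2,2\nu]$. By the Berry–Esseen theorem, (8) has probability at least $1/4$ for large $\nu_0$.

Consider corridor layer $h$, with $w\in\{2,4\}$ states. For its state $j$, let $n_j$ be the count and $\zeta_j=n_j-M/w$. Let $a_j$ and $p_j$ be the implicit reward and probability of the expert action. Let $W_h$ be the average of $V$ over the layer, with $W_{H+1}=0$.

Since $\log p_j=a_j+W_{h+1}-V(j)$, the corridor's contribution to (2) telescopes to
$$-MW_2+\sum_{h=2}^H\Lambda_h,\qquad \Lambda_h=\sum_j\Big[\frac Mw a_j+\zeta_j\log p_j-\sum_a\psi(r(j,a))\Big].\tag{9}$$

**Step I: Bounds at a maximizer.** Swap the reward vectors of two states $i,j$ in one corridor layer. This preserves $W_h$ and changes the objective by $-(n_i-n_j)(\log p_i-\log p_j)$. At a maximizer, therefore, the $p_j$ are ordered like the $n_j$, and
$$\sum_j\zeta_jp_j=\frac1{2w}\sum_{i,j}(n_i-n_j)(p_i-p_j)\ge0.\tag{10}$$

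Let $F_h$ be the total signed flow in corridor layer $h$. Then
$$F_2=M,\qquad m(j)=\zeta_j+F_h/w,\qquad F_{h+1}=\sum_jm(j)p_j.$$
By induction $0\le F_h\le M$: the lower bound uses (10), and the upper bound uses $m(j)\le n_j$.

It follows that $m\in[-M/4,M]$ at fuses and $|m|\le\eta M$ at $Y_t,\tilde Y_t,J_t$. Also, $m(Z_h)=M-\eta F_3-(1-\eta)F_h\in[0,M]$ for $h\ge3$. Thus every state with a block has $m\in[-\nu,2\nu]$.

A block action has $g=-m\pi(a|s)\le\nu$, so its reward is at most $a_*$. At most $2\nu$ actions of a block have $|g|>1$, and the others have reward above $-2$. Blocks have size at least $\nu^4$, so each block action has probability at most
$$e^{a_*+2}/(\nu^4-2\nu)\le1/(2\nu).$$
Hence all of them have $|g|\le1$, and **every block reward lies in $(-2,2)$**.

For an expert action in the corridor,
$$g=(1-p_j)n_j+p_j(M-F_h)/w\ge0,$$
so $a_j>-2$. At a fuse, $(M-F_h)/4\le\nu/2$, and (5) gives
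$$a_j>a_*\quad\Longrightarrow\quad n_j>\nu\ \text{ and }\ 1-p_j>1/4.\tag{11}$$
Let $\omega_t=1$ if some fuse in layer $2t+2$ has $n_j>\nu$, and let $\omega_t=0$ otherwise.

**Step II: Coordinates.** From now on, freeze all block rewards at their values in the maximizer. A block's log-sum-exp equals the logarithm of its size, plus its expected successor value, plus a fixed offset in $(-2,2)$.

For fuse layer $t$, let $E_t$ be $\log L'$ plus the expected successor value of the block. Let $b_j$ be the offsets and $\bar b_t$ their average. With $y_t=E_t-W_{2t+3}$,
$$p_j=\sigma(a_j-b_j-y_t),\qquad W_{2t+2}=E_t+\bar b_t+\varepsilon_t,\qquad \varepsilon_t=-\tfrac14\sum_j\log(1-p_j)\ge0.$$
By (11), the maximizer has $a_j\le\max\{a_*,y_t+4\}$, and $a_j\le a_*$ if $\omega_t=0$.

For fork layer $t$, let $b_j$ be the reward of the other action. Let $x_t$ be that action's expected successor value minus $W_{2t+2}$. Then $p_j=\sigma(a_j-b_j-x_t)$.

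Write $v_t=u_{2t+4}$ for $t<T$. The difference $V(Y_t)-V(J_t)$ is $\log L+\log\sigma(v_t+\beta_t)$ plus three signed offsets, where $|\beta_t|\le4$ is fixed. One step of $Z$ is worth $\log L$ plus an offset. Since $\log(L/L')\in[a_*-1,a_*]$, we obtain
$$x_t=z_t(v_t)-\varepsilon_t,\qquad z_t(v)=a_*+\kappa_t+\eta\log\sigma(v+\beta_t),\qquad|\kappa_t|\le6,\tag{12}$$
with $\kappa_t$ fixed. For $t=T$ the same holds with the logarithmic term omitted.

**Step III: The response of a fork layer.** Label the two forks so that $\zeta_1=-\zeta_2=\zeta\ge0$. Let $\Gamma(x)$ be the supremum of the layer's $\Lambda$ over its four rewards, when $x_t=x$. Call the layer *unbalanced* if $\zeta\ge8\sqrt\nu/\sigma(-8)$.

**Lemma 2.** The supremum is attained, at rewards no larger than $\max\{a_*,x+\log\nu\}$. The function $\Gamma$ is nondecreasing and $\nu$-Lipschitz. For an unbalanced layer, $\Gamma(a_*-7)-\Gamma(a_*-8)\ge1$.

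*Proof.* Put $\bar n=M/2$, so that $\zeta\le\bar n\le\nu-1$. Apart from the penalties, $\Lambda$ is at most $\bar n\sum_j(a_j^++b_j^+)$ plus a term independent of the rewards. The penalty is coercive and has slope at least $\nu$ beyond $a_*$, so the supremum is attained.

With $q_j=1-p_j$, the optimality conditions are
$$\bar n+\zeta q_1\in\partial\psi(a_1),\quad-\zeta q_1\in\partial\psi(b_1),\quad\bar n-\zeta q_2\in\partial\psi(a_2),\quad\zeta q_2\in\partial\psi(b_2).$$
Thus $b_1,a_2,b_2\le a_*$. If $a_1>a_*$, then $\zeta q_1>1$. This gives $b_1\le0$ and $q_1>1/\nu$, so $a_1\le x+\log\nu$.

For fixed rewards, $\partial\Lambda/\partial x=\zeta(q_2-q_1)$. Hence $\Gamma$ is $\nu$-Lipschitz, and almost everywhere $\Gamma'$ equals this expression at a maximizer. If $\zeta>0$, the conditions give $a_1\ge a_2$ and $b_1\le0\le b_2$. So $\Gamma'\ge0$.

Now take an unbalanced layer and $x\in[a_*-8,a_*-7]$. Then $q_2\ge\sigma(x-a_*)\ge\sigma(-8)$. If $q_1\le\sigma(-8)/2$, then $\zeta(q_2-q_1)\ge4\sqrt\nu$.

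Otherwise $\bar n+\zeta q_1>\nu+\sqrt\nu$ by (8). Steepness and (5) give $a_1\ge a_*+\nu^{-1/2}$, so
$$q_2-q_1\ge\sigma(x-a_*)-\sigma(x-a_*-\nu^{-1/2})\ge\frac{\sigma(-9)}{2\sqrt\nu}.$$
Then $\zeta(q_2-q_1)\ge4/e>1$. ∎

**Step IV: A competitor.** We build a second reward function, marking its quantities with primes. Let $U=2\log\nu$.

1. Use Lemma 4 to clip every $u_h$ to $[0,U]$. The new rewards on $G$ and $X$ have absolute value at most $U$.
2. Go backward through the corridor. At fuses, set $a_j'=\min\{a_j,y_t'+4\}$. At forks, choose rewards attaining $\Gamma(x_t')$.
3. At a trap with $v_t<0$, set both rewards to $0$.

The cap at the fuses gives $p_j'\le\sigma(6)$, so $\varepsilon_t'\le7$. By (12), $x_t'\le a_*+6$. Lemma 2 then gives $W'_{2t+1}\le E_t'+O(\log\nu)$. At the maximizer, $a_j>-2$ gives $W_{2t+1}\ge E_t-4$. For $t<T$, therefore,
$$y_t'\ge E_t'-E_{t+1}'-O(\log\nu),\qquad y_t\le E_t-E_{t+1}+4.\tag{13}$$

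For $1\le t\le T-2$, both reward functions satisfy
$$E_t-E_{t+1}=2(1-\eta)\log L+\eta\,[V(J_t)-V(J_{t+1})]+O(1).$$
Up to $O(1)$, the bracket lies between the total reward on $G$ and the total reward on $X$ in layers $2t+4$ and $2t+5$. Let $\Delta_t$ be the sum of $(r-U)^+$ over these four rewards of the maximizer. From (13),
$$y_t'\ge2(1-\eta)\log L-O(\log\nu),\qquad y_t-y_t'\le O(\log\nu)+\eta\Delta_t.\tag{14}$$

The remaining three layers satisfy $y_t'\ge\log L-O(\log\nu)$:

- For $t=T$, we have $y_T'=\log L'$.
- For $t=T-1$, use $E'_{T-1}-E'_T=\eta V'(J_{T-1})+(1-\eta)V(Z_{H-1})$.
- For $t=0$, use $E_0'-E_1'=V(Z_3)-V(Z_5)+\eta[V(Z_5)-V'(J_1)]$. The bracket is at least $-5$, because each step on $G$ or $X$ now earns at most $U\le\log L-2$.

None of these implied constants depends on $C_0$. Fix $C_0$ so that every $y_t'\ge10\log\nu$. Since $\nu\le H$, the construction uses at most $H^C$ actions for large $C$.

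**Step V: Comparing objectives.** Suppose $\omega_0=\omega_{T-1}=\omega_T=0$. We account for every change in (2), using (9).

*Chains.* The penalty has slope at least $\nu$ beyond $U\ge a_*$. The competitor therefore gains at least $\nu\sum_t\Delta_t$.

*Fuses with $\omega_t=0$.* Their rewards are unchanged. For fixed rewards, $\partial\Lambda/\partial y=\sum_j\zeta_jp_j$. The ordering of the $p_j$ does not depend on $y$, so this derivative is nonnegative by (10). It is also at most $Me^{a_*+2-y}$. Integrating from $y_t'$ bounds the loss by $O(\nu^{-7})$. Moreover, $\varepsilon_t'=O(\nu^{-8})$.

*Fuses with $\omega_t=1$.* If $y_t'\ge y_t$, their rewards are unchanged and the same monotonicity shows that nothing is lost. Otherwise $y_t$ and each $a_j$ decrease by at most $y_t-y_t'$. Any reward that changes stays positive, so its penalty does not increase. The partial derivatives of the rest of $\Lambda$ in $y$ and the $a_j$ have absolute sum at most $3M\le6\nu$. By (14), the loss is at most $O(\nu\log\nu)+\nu\Delta_t$. The chains pay for the second term.

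*Entrance.* Since $E_0$ and $\bar b_0$ are unchanged, $-MW_2$ loses at most $M\varepsilon_0'=O(\nu^{-7})$.

*Forks.* The old $\Lambda$ is at most $\Gamma(x_t)\le\Gamma(z_t(v_t))$. The new one is $\Gamma(x_t')$, where $x_t'\ge z_t(v_t^+)-e^{4-U}-\varepsilon_t'$. The gain is at least
$$\Gamma(z_t(v_t^+))-\Gamma(z_t(v_t))-O(1/\nu)-7\nu\omega_t.$$
The first difference is always nonnegative. For $t<T$, (12) gives $z_t(0)\ge a_*-7$ and $z_t(-88)\le a_*-8$. By Lemma 2, the difference is at least $1$ if the layer is unbalanced and $v_t\le-88$.

*Traps.* If $v_t\ge0$, then $v_t'\le v_t$ and nothing is lost. Otherwise the loss is at most $\log2$ per visit.

Let $n_{\rm trap}$ count the visits to this copy's traps. Since the competitor cannot beat the maximizer,
$$\#\{t\le T/2:\text{fork layer }t\text{ is unbalanced},\ v_t\le-88\}\le n_{\rm trap}+O(T/\nu)+O(\nu\log\nu)\sum_t\omega_t.\tag{15}$$
Adding $T(\omega_0+\omega_{T-1}+\omega_T)$ to the right side makes this valid on the whole event (8).

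**Step VI: Counting errors.** Condition on any $M$ satisfying (8). By the central limit theorem, each fork layer is unbalanced with probability at least an absolute constant $c_1>0$, once $\nu_0$ is large. Hoeffding's inequality gives $\mathbb P(\omega_t=1\mid M)\le4e^{-\nu/4}$. For large $\nu_0$, the terms on the right of (15) other than $n_{\rm trap}$ have conditional expectation at most $c_1T/8$.

Let $K$ be the number of unvisited traps in the copy with $v_t>-88$. Since $\mathbb En_{\rm trap}\le c_2T$, choosing $c_2=c_1/64$ gives
$$\mathbb EK\ge\tfrac14\big(c_1\lfloor T/2\rfloor-c_1T/8\big)-2c_2T\ge c_1T/32.$$

At an unvisited trap $g=0$, so both rewards lie in $(-2,2)$. At each of these $K$ traps, the learner therefore enters $X$ with probability at least $\sigma(-92)$. It then loses at least $H/3$, while the expert loses nothing. Summing over the copies gives
$$\mathrm{Gap}_\psi=\Omega(H\rho kT)=\Omega(R).$$
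This completes the proof of Theorem 2. ∎

## C Technical Lemmas

**Lemma 3 (Breaking ties).** Fix an instance and a set $\mathcal T$ of reachable states. Suppose that $\ell$ does not depend on $r(s,\cdot)$ whenever $s\in\mathcal T$ is unvisited. Call a maximizer *neutral* if $r(s,\cdot)$ is constant at every such state.

For every $\delta>0$ there is an instance, with one more layer and one more state per layer, whose $\mathrm{Gap}_\psi$ is at least the expected gap of the best neutral maximizer minus $\delta$. The new states have two actions, and an optimal expert remains optimal.

*Proof.* Add a new initial state and an absorbing chain, all with true reward zero. The expert's first action leads to $s_1$. The other action leads to the new chain with probability $\epsilon$, and to $s_1$ otherwise. The law of the remaining demonstrations is unchanged.

For $\epsilon>0$, the new likelihood term is strictly increasing in $V(s_1)$. Hence $g(s,a)>0$ at every unvisited $s\in\mathcal T$, and $r(s,a)\ge\max\arg\min\psi$.

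By coercivity, maximizers stay bounded as $\epsilon\to0$. By lower semicontinuity of $\psi$, each limit point maximizes the objective at $\epsilon=0$. That objective separates into the old and new parts, so the limit restricts to a maximizer of the original problem. Its rewards at unvisited states of $\mathcal T$ minimize $\psi$, and so they equal $\max\arg\min\psi$. The limit is therefore neutral.

The gap is continuous in $(\epsilon,r)$ and there are finitely many datasets. A sufficiently small $\epsilon$ proves the claim. ∎

**Lemma 4 (Contracting value differences).** Let $G,X$ be absorbing chains, and let $r$ have finite penalty. Suppose that either

- (a) the chain states have one action and $\psi$ is minimized at $0$, or
- (b) they have two actions and $\psi$ is the indicator of $[0,B]$.

Let $f$ be nondecreasing and $1$-Lipschitz with $f(0)=0$. Then the chain rewards can be changed so that each $u_h$ becomes $f(u_h)$, without decreasing the chain states' own contribution to (2). In case (a), each new reward lies between $0$ and the old one, and has absolute value at most $\sup f-\inf f$.

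In particular, at a maximizer, adding a small $\epsilon>0$ to all negative $u_h$ cannot increase the remaining terms of (2).

*Proof.* With $u_{H+1}=0$, the required increment $\delta_h'=f(u_h)-f(u_{h+1})$ lies between $0$ and $\delta_h=u_h-u_{h+1}$.

In case (a), $\delta_h=r(X_h)-r(G_h)$. If $\delta_h\ge0$, choose $r'(X_h)\in[0,r(X_h)^+]$ and $r'(G_h)\in[\min\{r(G_h),0\},0]$ with difference $\delta_h'$. Both have absolute value at most $\delta_h'$, and neither penalty increases. The case $\delta_h<0$ is symmetric.

In case (b), move the reward pairs at $G_h$ and $X_h$ linearly toward $(B,0)$, with $B$ on the expert action. Their likelihood terms do not decrease. The increment moves continuously from $\delta_h$ to $0$, so it passes through $\delta_h'$.

For the last claim, take $f(u)=\max\{u,\min\{u+\epsilon,0\}\}$ with $\epsilon$ below every nonzero $|u_h|$. ∎
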